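\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Cn}{\mathcal C}
\newcommand{\Er}{\mathcal E}
\newcommand{\G}{G^\dagger}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}

\title{Mesh-optimal universal approximation\\ for discretization-independent operator learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
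We strengthen the uniform universal approximation theorem of Hauck and Zhang for encode-approximate-reconstruct models with neural bases. Their theorem assumes exact inner products. We keep the architecture, compute the inner products by the Voronoi rule (the trapezoidal rule on tensor grids), and show that one set of weights can be nearly optimal on all meshes at once. For compact classes of nonvanishing continuous inputs, the error on every mesh is within $\varepsilon$ of the optimal recovery error, defined with an arbitrarily small tolerance in the samples. For Lipschitz operators on a Sobolev ball of smoothness $s$ in dimension $d$, an encoder of dimension $O(n)$ gives error $O(\Er(X)+\sigma+n^{-s/d})$ on every quasi-uniform mesh $X$ and at every noise level $\sigma$. Here $\Er(X)$ is the order of the best recovery error from samples on $X$, and each of the three terms is necessary. On completely arbitrary meshes the same model satisfies this bound with $n^{-s/((s+1)d)}$ as the last term. In particular, the order of the quadrature rule does not limit the rate. By contrast, on nonuniform grids of size $h$, adding a quadrature estimate to a continuum theorem can never certify more than $h^{2s/(s+2)}$, whereas we obtain $h^s$.
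\end{abstract}

\noindent\textbf{Keywords:} operator learning, discretization independence, universal approximation, optimal recovery, quadrature, latent dimension

\section{Introduction}\label{sec:intro}

An operator learning model approximates a map between function spaces, but it receives only finitely many samples of each input. A discretization-independent model accepts samples on any mesh without a change of weights. This raises a basic question: how much accuracy does such a model lose, compared with a method designed for the mesh at hand?

We study this question for the model of \citet{HZ}. Its encoder takes inner products of the input with $p$ neural basis functions. A second network transforms the resulting vector, and the output is a linear combination of $q$ further neural basis functions. Their main theorem says that these models approximate every continuous operator uniformly on compact subsets of $L^2$. It gives no bound on $p$, and it applies to a mesh only once the quadrature is accurate for the chosen basis. Their discussion also suggests that higher-order quadrature could improve the behavior at low resolution.

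We show that, as far as approximation is concerned, almost no accuracy need be lost and the quadrature need not be improved. The difficulty is that the model is never told the mesh. It sees $p$ sums, in which the unknown sample values are multiplied by unknown quadrature weights, and the number of nodes may be far larger than $p$. We prove the following.
\begin{itemize}
\item We characterize the error bounds that a single model can satisfy on a compact family of discretized inputs (Theorem~\ref{thm:criterion}). This contains the theorem of Hauck and Zhang. For nonvanishing inputs it gives one model that is nearly optimal, with constant one, on every mesh (Theorem~\ref{thm:general}).
\item Our main result, Theorem~\ref{thm:main}, makes this quantitative for Sobolev inputs of either sign, on all meshes and at all noise levels. On quasi-uniform meshes, and on a wider class of locally regular ones, it has the optimal order in the mesh, the noise and $p$ simultaneously (Theorem~\ref{thm:lower}). Random meshes are covered as well (Corollary~\ref{cor:random}).
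\item We show that this rate cannot be reached by combining a continuum theorem with a quadrature estimate. It also requires a nonlinear approximator, even when the target is the identity (Proposition~\ref{prop:barrier}).
\end{itemize}

Section~\ref{sec:setting} defines the numerical model and reviews earlier work. Section~\ref{sec:theory} proves the approximation theorems and the lower bound. Section~\ref{sec:examples} applies them to three families of meshes, and Section~\ref{sec:conclusion} discusses their limits.

\section{Operator learning on meshes}\label{sec:setting}

\subsection{The numerical model}

Let $\Omega\subset\R^d$ and $\Omega_\V\subset\R^{d'}$ be compact. The output space $\V$, with norm $\|\cdot\|$, is $L^2(\Omega_\V)$ or $C(\Omega_\V)$. All networks use a fixed continuous non-polynomial activation, so they approximate continuous functions uniformly on compact sets \citep[Theorem 3.1]{Pinkus}.

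\begin{definition}[Model]
A \emph{model} with encoder dimension $p$ and reconstructor dimension $q$ consists of networks $\Phi^E:\R^d\to\R^p$, $\Phi^A:\R^p\to\R^q$ and $\Phi^R:\R^{d'}\to\R^q$. It acts on a finite signed measure $\nu$ on $\Omega$ by
\[
G_\theta(\nu)=\sum_{j=1}^q\Phi^A_j\Big(\int\Phi^E\dd\nu\Big)\,\Phi^R_j .
\]
\end{definition}

The continuum model of Hauck and Zhang is $u\mapsto G_\theta(u\dd x)$. Its numerical realization by a quadrature rule $\mu=\sum_iw_i\delta_{x_i}$ is $u\mapsto G_\theta(u\mu)$.

Except in Theorems~\ref{thm:HZ} and~\ref{thm:criterion}, we assume that $\Omega$ is convex with nonempty interior, and we scale it to have diameter one. For $x\in\Omega$ put $B(x,t)=\{y\in\Omega:|y-x|\le t\}$. This set is convex. Shrinking $\Omega$ toward $x$ shows that, for $t\le8$, it contains a Euclidean ball of radius comparable to $t$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Omega$ and the parameters $s,r,M$ introduced below.

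\begin{definition}[Mesh and Voronoi rule]
A \emph{mesh} is a nonempty closed set $X\subset\Omega$. Write $d_X=\operatorname{dist}(\cdot,X)$ and $h_X=\max_\Omega d_X$. The function
\[
\psi_X(z)=\tfrac12\big(|z|^2-d_X(z)^2\big)=\max_{x\in X}\big(x\cdot z-\tfrac12|x|^2\big)
\]
is convex on $\R^d$. Wherever it is differentiable, $z$ has a unique nearest point $\pi_X(z)=\nabla\psi_X(z)$ in $X$. The \emph{Voronoi rule} $\mu_X$ is the image of Lebesgue measure on $\Omega$ under $\pi_X$.
\end{definition}

For finite $X$, the weight of a node is the volume of its Voronoi cell. On a tensor grid that includes the boundary of a cube, this is the trapezoidal rule. On a uniform equilateral triangulation of a triangle, it is the vertex rule that is exact for piecewise linear functions. These are the two rules used by \citet{HZ}. The mesh $X=\Omega$ gives exact integration. The set of all meshes is compact in the Hausdorff metric.

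\begin{lemma}\label{lem:vor}
Let $y\in\Omega$, $0<\rho\le2$ and $k>0$.
\begin{enumerate}
\item[(a)] The map $X\mapsto\mu_X$ is weak-$*$ continuous.
\item[(b)] If $d_X(y)\le\rho$, then $\mu_X(B(y,3\rho))\gtrsim\rho^d$. In particular, the support of $\mu_X$ is $X$.
\item[(c)] If $d_X\le\rho$ on $B(y,(k+2)\rho)$, then every $z\in\Omega$ with $\pi_X(z)\in B(y,k\rho)$ lies in $B(y,(k+1)\rho)$. Hence $\mu_X(B(y,k\rho))\lesssim(k+1)^d\rho^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $X_j\to X$, then $\pi_{X_j}\to\pi_X$ almost everywhere, by uniqueness of the nearest point. This proves (a). For (b), observe that $\pi_X$ maps $B(y,\rho)$ into $B(y,3\rho)$. For (c), suppose that $|z-\pi_X(z)|>\rho$. The segment from $\pi_X(z)$ to $z$ then contains a point $z'$ with $\rho<d_X(z')=|z'-\pi_X(z)|\le2\rho$. This point lies in $B(y,(k+2)\rho)$, a contradiction.
\end{proof}

\subsection{Brief review of existing results}

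Universal approximation of operators goes back to \citet{CC}. For encode-approximate-reconstruct models it was developed by \citet{LMK} and \citet{SSZ}, and the proof of \citet{HZ} builds on the latter. \citet{GF} obtain one approximating sequence for all compact sets, in a wide range of spaces. \citet{LS} bound latent dimensions and network sizes in Banach spaces. In these theorems each approximant has one fixed encoder on the function space, so the discretization does not vary.

Several results allow it to vary. \citet{Kov} prove convergence under mesh refinement. \citet{VIDON} prove universality for a bounded number of random sensors, and \citet{ZLS} for a specially constructed family of sensor configurations. \citet{LST} obtain high-order discretization estimates for Fourier neural operators on uniform periodic grids, where the trapezoidal rule is spectrally accurate. \citet{VCC} estimate the discretization error of a kernel encoder through its quadrature error. For general point clouds, \citet{Mis} characterize the operators that are H\"older stable in a Wasserstein distance. With $m$ samples of a function on $\Omega$, that distance is at least of order $m^{-1/d}$, whatever the smoothness. To our knowledge, no earlier theorem compares a single quadrature-based model with the best method for each mesh.

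That benchmark comes from optimal recovery. \citet{KS} determine the order of the best recovery error for Sobolev functions on any given point set. Their method knows the points and uses all the samples. Our task is to match it without either advantage. Moments can encode a finitely supported measure injectively \citep{Amir}, but the dimension must then grow with the number of atoms, which is unbounded here.

We borrow several tools. The gluing in Theorem~\ref{thm:criterion} is the partition-of-unity argument of \citet{Michael}; see \citet{DPC} for universality of networks on measures. The convex potential $\psi_X$ was used to study the stability of $\mu_X$ by \citet{CCM}. The annihilating polynomials in Lemma~\ref{lem:gauss} come from Prony's method, in the form used for positive measures by \citet{dCG}. Lemmas~\ref{lem:three} and~\ref{lem:global} adapt estimates for functions with scattered zeros \citep{NWW,KS}, using maximal functions as in \citet{DS}.

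\section{Approximation theory}\label{sec:theory}

\subsection{General compact classes}

The result to be improved reads as follows in our notation.

\begin{theorem}[\citealp{HZ}]\label{thm:HZ}
Let $\U\subset L^2(\Omega)$ be compact and let $\G:\U\to L^2(\Omega_\V)$ be continuous. For each $\varepsilon>0$, some model satisfies $\|G_\theta(u\dd x)-\G(u)\|<\varepsilon$ for all $u\in\U$.
\end{theorem}

We first allow general measures as data and let the tolerance vary with the data.

\begin{theorem}\label{thm:criterion}
Let $T$ be a compact metric space. For $\alpha\in T$, let the signed measure $\nu_\alpha$ be weak-$*$ continuous in $\alpha$, let $g_\alpha\in\V$ be continuous in $\alpha$, and let $e_\alpha>0$ be lower semicontinuous in $\alpha$. Let $F=(F_i)$ be a family of $p\in\mathbb N\cup\{\infty\}$ functions in $C(\Omega)$, and let $\V_0\subset\V$ be a nonzero subspace. Suppose that
\begin{equation}\label{eq:fiber}
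\begin{gathered}
\text{for each level set $T'$ of $\alpha\mapsto\textstyle\int F\dd\nu_\alpha$ there is $w\in\V_0$}\\
\text{with $\|w-g_\alpha\|<e_\alpha$ for all $\alpha\in T'$.}
\end{gathered}
\end{equation}
Then some model, with dimensions at most $p$ and $\dim\V_0$, satisfies $\|G_\theta(\nu_\alpha)-g_\alpha\|<e_\alpha$ for all $\alpha\in T$. If $F$ is dense in $C(\Omega)$ and $\V_0=\V$, then \eqref{eq:fiber} is also necessary.
\end{theorem}

\begin{proof}
The map $z(\alpha)=\int F\dd\nu_\alpha$ is continuous into $\R^p$ with the product topology. For $\zeta\in z(T)$, choose $w_\zeta$ by \eqref{eq:fiber}. The set $\{\alpha:\|w_\zeta-g_\alpha\|\ge e_\alpha\}$ is compact, and its image under $z$ omits $\zeta$. This image therefore misses an open neighborhood $O_\zeta$ of $\zeta$ that is defined by finitely many coordinates. Finitely many sets $O_{\zeta_i}$ cover $z(T)$. If $p=\infty$, we discard unused coordinates and so make $p$ finite.

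Choose continuous $\lambda_i\ge0$ on $\R^p$ that vanish outside $O_{\zeta_i}$ and sum to one on $z(T)$. Put $f=\sum_i\lambda_iw_{\zeta_i}$. By convexity of the norm, $e_\alpha-\|f(z(\alpha))-g_\alpha\|$ is positive. It is lower semicontinuous, so it is at least some $\delta>0$.

Write $f=\sum_{j\le q}f_jb_j$ with $b_j\in\V_0$, continuous $f_j$, and finite $q\le\dim\V_0$. Approximate $(b_j)$ in $\V$ by $\Phi^R$. Approximate $(f_j)$ by $\Phi^A$, uniformly on a compact neighborhood of $z(T)$. Finally approximate $F$ by $\Phi^E$, uniformly on $\Omega$. The total variations of the $\nu_\alpha$ are bounded, by the uniform boundedness principle. Hence sufficiently accurate choices change $f(z(\alpha))$ by less than $\delta$ for all $\alpha$.

If $F$ is dense, then $\nu_\alpha$ is constant on each level set, and necessity follows by taking $w=G_\theta(\nu_\alpha)$.
\end{proof}

Theorem~\ref{thm:HZ} is the case $T=\U$, $\nu_u=u\dd x$, with $F$ dense, in which the level sets are single points.

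For bounded $S\subset\V$, let $\rad S=\inf_{w\in\V}\sup_{g\in S}\|w-g\|$. Given $\U\subset C(\Omega)$ and $\sigma>0$, put
\[
\mathcal R_\sigma(u,X)=\rad\big\{\G(v):v\in\U,\ \max\nolimits_X|v-u|<\sigma\big\}.
\]
This is the best error that any method can guarantee when it is given the mesh $X$ and the values $u|_X$, known to be accurate to within $\sigma$.

\begin{theorem}\label{thm:general}
Let $\U\subset C(\Omega)$ be a compact set of functions without zeros, and let $\G:\U\to\V$ be continuous. For all $\varepsilon,\sigma>0$ there is one model such that
\[
\|G_\theta(u\mu_X)-\G(u)\|<\mathcal R_\sigma(u,X)+\varepsilon\qquad\text{for every $u\in\U$ and every mesh $X$.}
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:criterion} to the compact space of pairs $(u,X)$, with $F$ dense. The measure $u\mu_X$ is continuous in $(u,X)$ by Lemma~\ref{lem:vor}(a). Its support is $X$, so it determines $X$, then $\mu_X$, and then $u|_X$. On a level set, the set defining $\mathcal R_\sigma$ is therefore fixed and contains all the targets. This gives \eqref{eq:fiber}.

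It remains to check that $\mathcal R_\sigma$ is lower semicontinuous. The radius of a precompact set is the supremum of the radii of its finite subsets. Finitely many strict inequalities $\max_X|v-u|<\sigma$ persist under small changes of $(u,X)$, and the claim follows.
\end{proof}

\begin{remark}\label{rem:zeros}
Any compact class in $C(\Omega)$ can be made to satisfy the hypothesis by adding a constant to the inputs. Without such a shift the conclusion can fail. On $[0,1]$, take $\U=\{u,v\}$ with $u=1$ and $v(x)=|4x-2|$. Then $u\mu_{\{0,1\}}=v\mu_{\{0,1/2,1\}}$, although each mesh distinguishes $u$ from $v$. The next theorem shows that, for Sobolev balls, such coincidences do not affect the order of the error.
\end{remark}

\subsection{Sobolev classes and the encoder dimension}

Fix $2\le r\le\infty$ and a positive integer $s>d/r$. From now on $\U$ is the closed unit ball of $W^{s,r}(\Omega)$, which is compact in $C(\Omega)$. Define $\gamma\in[2,\infty]$ and $\Er$ by
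\[
\frac s\gamma=\frac12-\frac1r,\qquad \Er(X)=\|d_X\|_{L^\gamma(\Omega)}^s ,
\]
with the convention $d_\emptyset=1$. By \citet[Theorem 1]{KS}, $\Er(X)$ is the order of the least worst-case $L^2$ error for recovering $u\in\U$ from its values on a finite set $X$ of interior points.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Every continuous $\G:\U\to\V$ has a modulus, in the sense that $\|\G(u)-\G(v)\|\le\omega(\|u-v\|_{L^2})$. Let
\[
\kappa_q=\inf_{\dim\V_0\le q}\ \sup_{u\in\U}\operatorname{dist}(\G(u),\V_0)
\]
be the Kolmogorov width of the range, so that $\kappa_\infty=0$.

\begin{definition}[Observation]
An \emph{observation} is a tuple $(u,X,\sigma,\nu)$ in which $u\in\U$, $X$ is a mesh, $\sigma\in[0,1]$, and $\nu$ is a signed measure with $(u-\sigma)\mu_X\le\nu\le(u+\sigma)\mu_X$.
\end{definition}

For finite $X$, this means that the rule is applied to samples with errors at most $\sigma$. By Lemma~\ref{lem:vor}(a), the observations form a compact metrizable space, with the weak-$*$ topology for $\nu$. The total variation of $\nu$ is $\lesssim1$.

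\begin{definition}[Local regularity]
Let $M\ge1$. A mesh $X$ is \emph{$M$-regular at $c\in\Omega$} if there is a scale $t\in[h_X^M/M,1]$ such that, in the window $W=\{x\in\Omega:|x-c|<16t\}$,
\begin{equation}\label{eq:regular}
d_X\le t\ \text{ on }W,\qquad |a-a'|\ge t/M\ \text{ for distinct }a,a'\in X\cap W.
\end{equation}
\end{definition}

The scale may depend on $c$, so the mesh may be graded. The mesh $\Omega$ is regular everywhere, with $t=0$. Regularity at $c$ is preserved under Hausdorff limits: pass to a subsequence along which the scales converge, and use that the window is relatively open.

For each $n\ge1$, fix a set $\Cn\subset\Omega$ of at most $n$ \emph{centers} and a number $H\le1$ with $h_\Cn\le H\asymp n^{-1/d}$. Let $Z_X$ be the set of centers at which $X$ is $M$-regular.

\begin{theorem}[Main theorem]\label{thm:main}
There is $C=C(\Omega,s,r,M)$ with the following property. Let $\G:\U\to\V$ have modulus $\omega$, and let $n\in\mathbb N$, $q\in\mathbb N\cup\{\infty\}$ and $\varepsilon>0$. Then there is one model, with encoder dimension at most $Cn$ and reconstructor dimension at most $q$, such that every observation $(u,X,\sigma,\nu)$ satisfies
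\begin{equation}\label{eq:main}
\|G_\theta(\nu)-\G(u)\|<\omega\Big(C\Big[\Er(X)+\sigma+\min\big\{\Er(Z_X),\,n^{-\frac{s}{(s+1)d}}\big\}\Big]\Big)+\kappa_q+\varepsilon .
\end{equation}
In particular, whenever $X$ is $M$-regular at all centers,
\begin{equation}\label{eq:main-reg}
\|G_\theta(\nu)-\G(u)\|<\omega\big(C[\Er(X)+\sigma+n^{-s/d}]\big)+\kappa_q+\varepsilon .
\end{equation}
\end{theorem}

We will construct $O(n)$ test functions such that two observations $(u,X,\sigma,\nu)$ and $(v,Y,\sigma',\nu')$ with the same integrals have nearby inputs. We use this notation for a pair of observations throughout the proof. Where neither input is small, equal integrals force the meshes to agree approximately. The weights then agree as well, and so do the values. Thus
\[
J=\min\{|u|,\,|v|,\,|u-v|\}
\]
is small at well-distributed points, from which we will deduce that $u-v$ is small.

Write $\osc(f;B)$ for the distance in $C(B)$ from $f$ to the polynomials of degree less than $s$. Fix a smooth $\chi_0:\R^d\to[0,1]$ that equals one for $|x|\le3$ and zero for $|x|\ge4$. Put $\chi_{y,\rho}(x)=\chi_0((x-y)/\rho)$. We will repeatedly use that a continuous function on the connected set $B(y,t)$ attains each of its weighted averages.

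\begin{lemma}[Nearby meshes]\label{lem:compare}
Let $y\in\Omega$, $0<\rho\le2$ and $\eta>0$. Suppose that
\[
d_X,d_Y\le\rho\ \text{ and }\ |d_X-d_Y|\le\eta\rho\ \text{ on }B(y,6\rho),\qquad\Big|\int\chi_{y,\rho}\dd(\nu-\nu')\Big|\le\eta\rho^d.
\]
Then $\min_{B(y,4\rho)}|u-v|\lesssim\eta+\sigma+\sigma'+\osc(v;B(y,4\rho))$.
\end{lemma}

\begin{proof}
Write $\chi=\chi_{y,\rho}$. Let $P$ attain $\osc(v;B(y,4\rho))$, and put $f=\chi P$. On $B(y,4\rho)$ we have $|P|\le2\|v\|_\infty\lesssim1$. Rescaling and equivalence of norms on polynomials give $|\nabla f|\lesssim\rho^{-1}$ and $|D^2f|\lesssim\rho^{-2}$ on $\R^d$. We claim that
\begin{equation}\label{eq:weights}
\Big|\int f\dd(\mu_Y-\mu_X)\Big|\lesssim\eta\rho^d .
\end{equation}

Let $Q=B(y,5\rho)$. This convex set has surface area $\lesssim\rho^{d-1}$. Lemma~\ref{lem:vor}(c) gives $\int f\dd\mu_X=\int_Qf(\nabla\psi_X)\dd z$, and likewise for $Y$. On $Q$ we have $|\psi_X-\psi_Y|\le\eta\rho^2$.

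Mollify $\psi_X$ and $\psi_Y$ to obtain smooth convex functions $\psi_0$ and $\psi_1$. Put $g=\psi_1-\psi_0$ and $\psi_\lambda=\psi_0+\lambda g$ for $\lambda\in[0,1]$. For a small mollification radius, $|g|\le2\eta\rho^2$ and $|\nabla\psi_\lambda-y|\le7\rho$ on $Q$. By the divergence theorem, with outer normal $\mathbf n$,
\[
\frac{\mathrm d}{\mathrm d\lambda}\int_Qf(\nabla\psi_\lambda)
=\int_{\partial Q}g\,\nabla f(\nabla\psi_\lambda)\cdot\mathbf n-\int_Qg\,\tr\big(D^2f(\nabla\psi_\lambda)\,D^2\psi_\lambda\big).
\]
The boundary term is $O(\eta\rho^d)$. Since $D^2\psi_\lambda$ is positive semidefinite, the absolute value of the trace is $\lesssim\rho^{-2}\Delta\psi_\lambda$. Moreover,
\[
\int_Q\Delta\psi_\lambda=\int_{\partial Q}(\nabla\psi_\lambda-y)\cdot\mathbf n\lesssim\rho^d,
\]
so the second term is also $O(\eta\rho^d)$. Integrate in $\lambda$ and remove the mollification by bounded convergence. This proves \eqref{eq:weights}.

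Now decompose
\begin{align*}
\int\chi(u-v)\dd\mu_X={}&\int\chi\,(u\dd\mu_X-\mathrm d\nu)+\int\chi\dd(\nu-\nu')+\int\chi\,(\mathrm d\nu'-v\dd\mu_Y)\\
&+\int\chi(v-P)\dd(\mu_Y-\mu_X)+\int f\dd(\mu_Y-\mu_X).
\end{align*}
By Lemma~\ref{lem:vor}, both $\int\chi\dd\mu_X$ and $\int\chi\dd\mu_Y$ are comparable to $\rho^d$. Dividing by the former bounds a weighted average of $u-v$ as required.
\end{proof}

The next lemma compares two meshes near a point using a bounded number of integrals. Only one of the meshes has to be regular. By volume comparison, a window satisfying \eqref{eq:regular} contains at most $N=\lceil(32M+1)^d\rceil$ nodes of $X$.

\begin{lemma}[Gaussian moments]\label{lem:gauss}
For $\tau,\eta\in(0,1]$ there is $\beta>0$ with the following property. Suppose that $X$ satisfies \eqref{eq:regular} at $c$ with $t\in[\tau,1]$, and that
\[
\int P(x)\,e^{-\beta|x-c|^2}\dd(\nu-\nu')=0\qquad\text{for all polynomials $P$ of degree at most $2N$.}
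\]
Then $\min_BJ\lesssim\eta+\sigma+\sigma'+\osc(v;B)$ for $B=B(c,16t)$. The implied constant does not depend on $\tau$ or $\eta$.
\end{lemma}

\begin{proof}
We may assume that $|u|>\sigma+\eta$ and $|v|>\sigma'+\eta$ on $B$. Then each of $\nu,\nu'$ has a constant sign on $B$, with $|\nu|\ge\eta\mu_X$ and $|\nu'|\ge\eta\mu_Y$ there. Below, $o(1)$ refers to $\beta\to\infty$ with $\tau,\eta$ fixed, uniformly in $c$, $t$ and the observations.

Put $\Gamma(x)=e^{-\beta|x-c|^2}$ and $\xi=\beta^{-2}$, and assume that $\xi<\eta\tau/(2M)$. Let
\[
P(x)=\prod_{a\in X\cap W}|x-a|^2,
\]
and let $P_a$ be this product without the factor belonging to $a$. These polynomials take values in $[0,1]$ on $\Omega$. We have $\Gamma\le e^{-256\beta t^2}$ outside $W$, and $\Gamma\ge e^{-225\beta t^2}$ on $B(c,15t)$.

The polynomial $P$ vanishes on $X\cap W$, and $\nu'$ has one sign on $W$. Testing with $P$ therefore gives
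\begin{equation}\label{eq:annihilate}
\int_WP\,\Gamma\dd|\nu'|\lesssim e^{-256\beta t^2}.
\end{equation}
Outside the disjoint balls $B(a,\xi)$ we have $P\ge\xi^{2N}$. Hence
\begin{equation}\label{eq:outside}
|\nu'|\Big(B(c,15t)\setminus\bigcup_{a\in X\cap W}B(a,\xi)\Big)\lesssim\xi^{-2N}e^{-31\beta\tau^2}=o(1).
\end{equation}

Next let $a\in X\cap B(c,15t)$. Outside $B(a,\xi)$ we have $P_a\le\xi^{-2}P$. Testing with $P_a$ and using \eqref{eq:annihilate}, we obtain
\[
\Big|P_a(a)\Gamma(a)\,\nu(\{a\})-\int_{B(a,\xi)}P_a\Gamma\dd\nu'\Big|\lesssim\xi^{-2}e^{-256\beta t^2}.
\]
Divide by $P_a(a)\Gamma(a)\ge(\tau/M)^{2N}e^{-225\beta t^2}$. On $B(a,\xi)$, the ratio of $P_a\Gamma$ to its value at $a$ is $1+o(1)$, because $\beta\xi\to0$ and $M\xi/\tau\to0$. Thus
\begin{equation}\label{eq:atoms}
\nu(\{a\})=\nu'(B(a,\xi))+o(1).
\end{equation}

The node $a$ is at least $t/M$ away from all other nodes of $X$, so $|\nu(\{a\})|\gtrsim\eta\tau^d$. For large $\beta$, \eqref{eq:atoms} then gives $d_Y(a)\le\xi$. Conversely, suppose that some $b\in Y\cap B(c,14t)$ had $d_X(b)>\eta t$. Then $B(b,\eta t/2)$ would lie in the set in \eqref{eq:outside}, and by Lemma~\ref{lem:vor}(b) it would have $|\nu'|$-mass $\gtrsim\eta(\eta\tau)^d$. This is impossible for large $\beta$.

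On $B(c,12t)$ we therefore have $d_Y\le d_X+\xi\le2t$ and $d_X\le d_Y+\eta t$. Also, $\chi_{c,2t}$ has Lipschitz constant $\lesssim1/\tau$ and vanishes on $\Omega\setminus B(c,8t)$. So \eqref{eq:outside} and \eqref{eq:atoms} give $\int\chi_{c,2t}\dd(\nu-\nu')=o(1)$. For large $\beta$, Lemma~\ref{lem:compare} applies with $y=c$ and $\rho=2t$.
\end{proof}

We now pass from small values of $J$ to small norms.

\begin{lemma}[Three functions]\label{lem:three}
There is $L=L(\Omega,s)\ge2$ with the following property. Let $B=B(x,R)$ with $0<R\le1$, and let $f_1,f_2,f_3\in C(B)$ satisfy $\osc(f_i;B)\le\delta$. Suppose that for every $y\in B(x,R/2)$ there is $z\in B(y,R/L)$ with $\min_i|f_i(z)|\le\delta$. Then $\min_i\|f_i\|_{C(B)}\lesssim\delta$.
\end{lemma}

\begin{proof}
Let $P_i$ be best polynomial approximations of the $f_i$, and put $m=\min_i\|P_i\|_{C(B)}$. It suffices to show $m\lesssim\delta$, so assume $m>0$. Let $\Pi=\prod_iP_i/\|P_i\|_{C(B)}$.

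For polynomials of degree at most $3s$, the uniform norms on $B(x,R/2)$, on $B$, and on the Euclidean ball of radius $R$ about $x$ are uniformly equivalent. On the unit ball, a product of three polynomials of bounded degree and norm one has norm bounded below. This follows from compactness, since the product is never zero. Hence $\|\Pi\|_{C(B(x,R/2))}\ge c_1$ and $|\nabla\Pi|\le C_1/R$ on $B$, with positive constants depending only on $\Omega$ and $s$.

At each point $z$ in the hypothesis, $|\Pi(z)|\le2\delta/m$. Therefore $c_1\le2\delta/m+C_1/L$, and we may take $L=\max\{2,2C_1/c_1\}$.
\end{proof}

For $c\in\Cn$, define on $\Omega$
\[
\varphi_c(x)=\frac{(2H-|x-c|)_+}{\sum_{c'\in\Cn}(2H-|x-c'|)_+}.
\]
These functions form a continuous partition of unity, and $\varphi_c$ vanishes outside $B(c,2H)$.

\begin{lemma}[From local to global]\label{lem:global}
Suppose that $\int\varphi_c\dd\nu=\int\varphi_c\dd\nu'$ for all $c\in\Cn$. Let $K\ge9$, and let $\ell:\Omega\to[H,1]$ be $1$-Lipschitz with $\ell\ge\max\{d_X,d_Y\}$. Assume that, whenever $0<\rho\le1/K$ and $\ell\le\rho$ on $B=B(y,K\rho)$,
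\begin{equation}\label{eq:local}
\min_BJ\le K\big(\rho^s+\sigma+\sigma'+\osc(u;B)+\osc(v;B)\big).
\end{equation}
Then $\|u-v\|_{L^2}\lesssim\|\ell\|_{L^\gamma}^s+\sigma+\sigma'$, where the constant also depends on $K$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator, with functions extended by zero outside $\Omega$. Fix $x\in\Omega$, put $\Lambda=2KL$, and define
\[
\rho=\max\{\ell(y):y\in\Omega,\ |x-y|\le\Lambda\ell(y)\},\qquad R=\Lambda\rho .
\]
Then $\rho\ge H$, and $\ell\le\rho$ on $B(x,R)$. If $y$ attains the maximum, then $\ell\ge\rho/2$ on $B(y,\rho/2)$, so $\rho\lesssim\mathcal M\ell(x)$. We claim that
\begin{equation}\label{eq:pointwise}
|u(x)-v(x)|\lesssim\delta:=\rho^s+\sigma+\sigma'+\osc(u;B(x,R))+\osc(v;B(x,R)).
\end{equation}
If $R>1$, this holds because $\U$ is bounded in $C(\Omega)$.

Let $R\le1$. For $y\in B(x,R/2)$ we have $B(y,K\rho)=B(y,R/(2L))\subset B(x,R)$, so \eqref{eq:local} applies. By Lemma~\ref{lem:three}, one of $u$, $v$, $u-v$ is $O(\delta)$ on $B(x,R)$. In the third case the claim follows. By symmetry it remains to treat the first.

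For $y\in B(x,R/4)$, let $\varphi$ be the sum of the $\varphi_c$ with $|c-y|\le5\rho$. It equals one on $B(y,3\rho)$ and vanishes outside $B(y,7\rho)$. Since $B(y,9\rho)\subset B(x,R)$, Lemma~\ref{lem:vor} shows that its integrals against $\mu_X$ and $\mu_Y$ are comparable to $\rho^d$. From $\int\varphi\dd\nu=\int\varphi\dd\nu'$ and $|u|\lesssim\delta$ we get
\[
\Big|\int\varphi v\dd\mu_Y\Big|\lesssim\delta\rho^d .
\]
So $|v|\lesssim\delta$ somewhere in $B(y,7\rho)\subset B(y,R/(2L))$. Apply Lemma~\ref{lem:three} on $B(x,R/2)$ with $f_1=f_2=f_3=v$. This gives $|v(x)|\lesssim\delta$ and proves \eqref{eq:pointwise}.

Choose $r_0\in(1,r)$ with $sr_0>d$. Consider a convex set $B$ of diameter at most $2R$ that contains a ball of radius comparable to $R$. The remainder estimate for averaged Taylor polynomials gives $\osc(u;B)\lesssim R^{s-d/r_0}\|D^su\|_{L^{r_0}(B)}$ \citep[Section 4.3]{BS}. For $R\le1$ it follows that
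\[
\osc(u;B(x,R))\lesssim R^su^\sharp(x),\qquad u^\sharp=\big(\mathcal M(|D^su|^{r_0})\big)^{1/r_0}.
\]
For all $x$ we conclude that
\[
|u(x)-v(x)|\lesssim\sigma+\sigma'+(\mathcal M\ell(x))^s\big(1+u^\sharp(x)+v^\sharp(x)\big).
\]
The maximal theorem gives $\|u^\sharp\|_{L^r},\|v^\sharp\|_{L^r}\lesssim1$ and $\|\mathcal M\ell\|_{L^\gamma}\lesssim\|\ell\|_{L^\gamma}$. H\"older's inequality with $1/2=s/\gamma+1/r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (Encoder).} We have $|\pi_X(z)-z|\le h_X$ on $\Omega$, and $\U$ is bounded and equicontinuous. So there is $h_0\in(0,1]$ such that $h_X<h_0$ implies
\begin{equation}\label{eq:fine}
\Big|\int\varphi_cu\dd\mu_X-\int\varphi_cu\dd x\Big|\le H^s\int\varphi_c\dd x,\qquad\int\varphi_c\dd\mu_X\le2\int\varphi_c\dd x
\end{equation}
for all $u\in\U$ and $c\in\Cn$. Take $\beta$ from Lemma~\ref{lem:gauss} with $\tau=h_0^M/M$ and $\eta=H^s$. For each $c\in\Cn$, let $F$ contain $\varphi_c$ and the products of $e^{-\beta|x-c|^2}$ with all monomials of degree at most $2N$. The number of these functions is at most
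\[
n\Big(1+\binom{2N+d}{d}\Big)\lesssim n .
\]

Let $T$ consist of the tuples $\alpha=(u,X,\sigma,\nu,Z)$ formed by an observation and a set $Z\subset Z_X$. Since $\Cn$ is finite and regularity is a closed condition, $T$ is compact. The function
\[
b(\alpha)=\Er(X)+\sigma+\min\{\Er(Z),H^{s/(s+1)}\}
\]
is continuous on $T$.

\smallskip
\noindent\textbf{Step 2 (Inputs with the same code).} Let $\alpha$ and $\alpha'=(v,Y,\sigma',\nu',Z')$ in $T$ satisfy $\int F\dd\nu=\int F\dd\nu'$. We show that
\begin{equation}\label{eq:stability}
\|u-v\|_{L^2}\le C_2\big(b(\alpha)+b(\alpha')\big),\qquad C_2=C_2(\Omega,s,r,M).
\end{equation}
We verify \eqref{eq:local} for three choices of $\ell$, with $K\ge81M$ a sufficiently large constant. In each case $y$ and $\rho$ are as in Lemma~\ref{lem:global}.

\emph{(i) Arbitrary meshes.} Take $\ell=\max\{d_X,d_Y,\min\{1,4H^{1/(s+1)}\}\}$. Then $\rho\ge4H$ and $H/\rho\le\rho^s$. We may assume that $|u|>\sigma$ and $|v|>\sigma'$ on $B(y,8\rho)$, since otherwise \eqref{eq:local} already holds.

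For $a\in X\cap B(y,7\rho)$, choose $c$ with $\varphi_c(a)>0$. The support of $\varphi_c$ lies in $B(a,4H)\subset B(y,8\rho)$, where the density of $\nu$ with respect to $\mu_X$ has one strict sign. Hence $\int\varphi_c\dd\nu'=\int\varphi_c\dd\nu\ne0$, and so $d_Y(a)\le4H$. Exchanging the two meshes, we obtain $|d_X-d_Y|\le4H$ on $B(y,6\rho)$.

Put $\chi=\chi_{y,\rho}$. The function $\chi-\sum_c\chi(c)\varphi_c$ is $O(H/\rho)$ on $\Omega$ and vanishes outside $B(y,5\rho)$. Lemma~\ref{lem:vor}(c) therefore gives $|\int\chi\dd(\nu-\nu')|\lesssim H\rho^{d-1}$. Now \eqref{eq:local} follows from Lemma~\ref{lem:compare} with $\eta\asymp H/\rho$. By Lemma~\ref{lem:global},
\begin{equation}\label{eq:first}
\|u-v\|_{L^2}\lesssim\Er(X)+\Er(Y)+\sigma+\sigma'+H^{s/(s+1)}.
\end{equation}

\emph{(ii) Both $h_X$ and $h_Y$ are below $h_0$.} Take $\ell=\max\{d_X,d_Y,H\}$ and a center $c$ within $H$ of $y$. By \eqref{eq:fine}, the average of $u-v$ with weight $\varphi_c$ has absolute value at most $2(H^s+\sigma+\sigma')$. This value is attained in $B(y,3\rho)$, which proves \eqref{eq:local}.

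\emph{(iii) One of them, say $h_X$, is at least $h_0$.} Take $\ell=\max\{d_X,d_Y,d_Z,H\}$. Since $d_Z(y)\le\rho<1$, there is $c\in Z$ within $\rho$ of $y$. Its regularity scale satisfies $t\ge\tau$.

We claim that $t\le5M\rho$. As $3\rho\le1/2$ and $\Omega$ is convex of diameter one, there is $y'\in\Omega$ with $|y'-c|=3\rho$. Both $c$ and $y'$ are within $\rho$ of nodes of $X$. These two nodes are distinct, lie in $B(c,4\rho)$, and are at most $5\rho$ apart. If $t>5M\rho$, this contradicts \eqref{eq:regular}. Thus $B(c,16t)\subset B(y,81M\rho)$, and Lemma~\ref{lem:gauss} gives \eqref{eq:local}.

One of (ii) and (iii) always applies. Moreover $H^s\lesssim\Er(Z)$, because $n$ balls whose radius is a small multiple of $n^{-1/d}$ cover at most half of $\Omega$. Lemma~\ref{lem:global} therefore gives
\begin{equation}\label{eq:second}
\|u-v\|_{L^2}\lesssim\Er(X)+\Er(Y)+\sigma+\sigma'+\Er(Z)+\Er(Z').
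\end{equation}
Since $\min\{x+x',a\}\le\min\{x,a\}+\min\{x',a\}$ for nonnegative numbers, \eqref{eq:first} and \eqref{eq:second} imply \eqref{eq:stability}.

\smallskip
\noindent\textbf{Step 3 (Approximator and reconstructor).} Choose a nonzero subspace $\V_0$ of dimension at most $q$ whose distance to every point of $\G(\U)$ is less than $\kappa_q+\varepsilon$. Each level set $T'$ of $\alpha\mapsto\int F\dd\nu$ is compact, so $b$ attains its minimum on $T'$ at some $\alpha'$, with input $v$. Choose $w\in\V_0$ with $\|w-\G(v)\|<\kappa_q+\varepsilon$. For $\alpha\in T'$ with input $u$, \eqref{eq:stability} gives $\|u-v\|_{L^2}\le2C_2b(\alpha)$. Hence
\[
\|w-\G(u)\|<e_\alpha:=\omega\big(2C_2b(\alpha)\big)+\kappa_q+\varepsilon .
\]
Theorem~\ref{thm:criterion} provides a model with error below $e_\alpha$ on all of $T$. Taking $Z=Z_X$ gives \eqref{eq:main}. Finally, \eqref{eq:main-reg} follows from $\Er(\Cn)\lesssim n^{-s/d}$, after enlarging $C$.
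\end{proof}

\subsection{Optimality}

No model with reconstructor dimension $q$ can have worst-case error below $\kappa_q$. The other three terms in \eqref{eq:main-reg} are also necessary, even for a model built for one known mesh and one known noise level.

\begin{theorem}\label{thm:lower}
There is $c_0=c_0(\Omega,s,r)>0$ with the following property. For each modulus $\omega$ there is an operator $\G$ with that modulus such that, for every mesh $X$, every $\sigma\in[0,1]$ and every model with encoder dimension $p$, some observation $(u,X,\sigma,\nu)$ satisfies
\[
\|G_\theta(\nu)-\G(u)\|\ge\tfrac12\,\omega\big(c_0[\Er(X)+\sigma+p^{-s/d}]\big).
\]
\end{theorem}

\begin{proof}
Let $\G(u)=\omega(\|u\|_{L^2})\,g$ with $\|g\|=1$. This operator has modulus $\omega$, because $\omega$ is subadditive. An observation with $\int\Phi^E\dd\nu=0$ receives the same prediction as the observation with zero input and zero data. One of the two then has error at least $\frac12\omega(\|u\|_{L^2})$. It suffices to find such an observation for each of the three terms. The constructions are standard; for the last, compare \citet{KS}.

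For the noise term, take $\nu=0$ and let $u$ be a small constant multiple of $\sigma$.

For the dimension term, take $2p$ disjoint translates of a smooth bump of radius $\asymp p^{-1/d}$ and height $\asymp p^{-s/d}$. Scale them so that all combinations with coefficients in $[-1,1]^{2p}$ belong to $\U$. The equation $\int\Phi^Eu\dd\mu_X=0$ imposes $p$ linear conditions on this cube. An extreme point of the resulting section has at least $p$ coordinates equal to $\pm1$, so the corresponding function has $\|u\|_{L^2}\gtrsim p^{-s/d}$.

For the mesh term, assume that $X\ne\Omega$. We construct $u$ vanishing on $X$. If $r=2$, one bump of radius $\asymp h_X$ suffices. Let $r>2$. Vitali's lemma gives disjoint balls $B(y_i,t_i)$, with $t_i=d_X(y_i)/2$, whose fivefold dilations cover $\Omega\setminus X$. On the $i$th dilation, $d_X\le7t_i$. Some finite subfamily therefore has $S:=\sum_it_i^{\gamma+d}\gtrsim\|d_X\|_{L^\gamma}^\gamma$.

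In each ball of this subfamily place a bump of radius $\asymp t_i$ and height $t_i^{\gamma/2}$. Since $\gamma/2-s=\gamma/r$, the sum of the bumps has $L^2$ norm $\asymp S^{1/2}$ and Sobolev norm $\lesssim S^{1/r}$. After normalization, $\|u\|_{L^2}\gtrsim S^{s/\gamma}\gtrsim\Er(X)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Quasi-uniform meshes}

Suppose that distinct nodes of an $m$-point mesh $X$ are at least $h_X/M$ apart. Then $X$ is $M$-regular everywhere, with $t=h_X$, and $\Er(X)\asymp m^{-s/d}$. For a $1$-Lipschitz operator, take $q=\infty$ and $\varepsilon=n^{-s/d}$ in Theorem~\ref{thm:main}. We obtain one model with $p\lesssim n$ such that
\begin{equation}\label{eq:qu}
\|G_\theta(\nu)-\G(u)\|\lesssim\min\{m,n\}^{-s/d}+\sigma
\end{equation}
for all such meshes, all $m$ and all $\sigma$. By Theorem~\ref{thm:lower} with $X=\Omega$, accuracy $n^{-s/d}$ requires $p\gtrsim n$ in the worst case even with exact integration. Handling all these meshes at once thus costs only a constant factor in the encoder dimension.

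\subsection{Random meshes}

Independent random points are not quasi-uniform with a fixed constant. They are nevertheless regular at enough centers.

\begin{corollary}\label{cor:random}
Let $r>2$. There are $M=M(\Omega)$ and $C=C(\Omega,s,r)$ such that the model of Theorem~\ref{thm:main} has the following property for every $m$ and $\sigma$. If $X$ consists of $m$ independent uniform points in $\Omega$, then
\[
\mathbb E\sup_{u,\nu}\|G_\theta(\nu)-\G(u)\|\le\omega\big(C[\min\{m,n\}^{-s/d}+\sigma]\big)+\kappa_q+\varepsilon ,
\]
where the supremum is over all observations with mesh $X$ and noise level $\sigma$.
\end{corollary}

\begin{proof}
Put $t=Am^{-1/d}$, with $A\ge1$ to be chosen, and $\rho=\max\{t,H\}$. We have $s\le\gamma<\infty$. By \eqref{eq:main} and Jensen's inequality, it suffices to show that
\[
\mathbb E\,d_X(x)^\gamma+\mathbb E\,d_{Z_X}(x)^\gamma\lesssim\rho^\gamma\qquad\text{for all }x\in\Omega .
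\]
We may assume that $t\le1$. The constants $c_3,C_3>0$ below depend only on $\Omega$. The first term is controlled by $\mathbb P(d_X(x)>\lambda)\le e^{-c_3m\lambda^d}$.

For each center, fix a $t/2$-net of its window $W$ with a bounded number of points. Say that the center has a \emph{hole} if $B(y,t/2)$ contains no sample for some net point $y$. Say that it has a \emph{pair} if two samples in $W$ are less than $t/M$ apart. If $M\ge2$ and $h_X\le\sqrt t$, a center with neither defect belongs to $Z_X$.

Consider $j$ centers that are more than $34t$ apart. Their holes are disjoint balls, and their pairs involve disjoint sets of samples. Union bounds give
\[
\mathbb P(\text{all have holes})\le\big(C_3e^{-c_3A^d}\big)^j,\qquad
\mathbb P(\text{all have pairs})\le\big(C_3A^{2d}M^{-d}\big)^j .
\]
Choose $A$, and then $M\ge2$, so that both bounds are at most $16^{-j}$. If $k$ such centers all have a defect, at least half have the same one. This has probability at most $2\cdot2^k\cdot16^{-k/2}=2^{1-k}$.

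For $0<\lambda\le1$, put $k=\lfloor\lambda/(74\rho)\rfloor$. The domain contains a segment of length $1/2$ starting at $x$. Take $k$ points on it, starting at $x$ and spaced $37\rho$ apart. Their nearest centers are more than $34t$ apart and lie within $\lambda$ of $x$. Hence
\[
\mathbb P\big(d_{Z_X}(x)>\lambda,\ h_X\le\sqrt t\,\big)\le4\cdot2^{-\lambda/(74\rho)} .
\]
A union bound over a $\sqrt t/2$-net gives $\mathbb P(h_X>\sqrt t)\le C_3\sqrt m\,e^{-c_3\sqrt m}\lesssim t^\gamma$. Since $d_{Z_X}\le1$, integration in $\lambda$ finishes the proof.
\end{proof}

\subsection{Nonuniform tensor grids}

We finish by comparing \eqref{eq:qu} with what can be deduced from a continuum theorem. For convenience we undo the scaling and take $\Omega=[0,1]^d$. Let $\V=L^2(\Omega)$ and $\G(u)=u$. Let $\mathcal T_h$ be the family of tensor grids that contain $0$ and $1$ in each direction and have all gaps in $[h/2,3h]$. These grids are quasi-uniform, and $\mu_X$ is the trapezoidal rule. For noiseless samples, \eqref{eq:qu} gives error $O(h^s)$ on $\mathcal T_h$ with $p\lesssim h^{-d}$.

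The usual route bounds the error on $\mathcal T_h$ by
\[
\mathcal B_h=\sup_{u\in\U}\|G_\theta(u\dd x)-u\|+L_\theta\sup_{u\in\U,\;X\in\mathcal T_h}\Big|\int\Phi^Eu\dd\mu_X-\int\Phi^Eu\dd x\Big| ,
\]
where $L_\theta$ is a Lipschitz constant of the map from the encoded vector to the output.

\begin{proposition}\label{prop:barrier}
For all sufficiently small $h$ and all models, of any size, the following hold.
\begin{enumerate}
\item[(a)] $\mathcal B_h\gtrsim h^{2s/(s+2)}$.
\item[(b)] If $\Phi^A$ is affine, then $\sup_{u\in\U,\,X\in\mathcal T_h}\|G_\theta(u\mu_X)-u\|\gtrsim h^{2s/(s+2)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\lambda=h^{2/(s+2)}$ and $\phi(t)=t+\frac\lambda2\sin(t/\lambda)$, so that $\frac12\le\phi'\le\frac32$. Let $\xi$ be uniform in $[0,1]^d$. In direction $j$, let the grid $Y$ consist of $0$, $1$ and those points $h(i+\xi_j)$, $i\in\mathbb Z$, that lie in $[h,1-h]$. Define $X$ in the same way, but with the points $\phi(h(i+\xi_1))$ in the first direction. Both grids belong to $\mathcal T_h$.

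Away from the boundary, the one-dimensional weight at the node $\phi(t)$ is
\[
\frac{\phi(t+h)-\phi(t-h)}2=h\Big(1+\frac a2\cos\frac t\lambda\Big),\qquad a=\frac{\sin(h/\lambda)}{h/\lambda}.
\]
Define a smooth $2\pi$-periodic function $g$ by $g(t+\frac12\sin t)=\cos t/(2+\cos t)$, and put $w(x)=1-(1-a)\,g(x_1/\lambda)$. Average over $\xi$ and substitute $x_1=\phi(t)$. For continuous $f$ supported in $[\frac14,\frac34]^d$, this gives
\[
\mathbb E\int f\dd\mu_X=\int fw\dd x,\qquad\mathbb E\int f\dd\mu_Y=\int f\dd x .
\]

Since $1-a\asymp(h/\lambda)^2=\lambda^s$, the derivatives of $w$ up to order $s$ are bounded uniformly in $h$. Fix a nonzero smooth $u$ supported in $[\frac14,\frac34]^d$, small enough that $u$ and $uw$ belong to $\U$. As $g$ is periodic and nonzero, $\|u-uw\|\gtrsim\lambda^s=h^{2s/(s+2)}$ for small $h$. Moreover,
\[
\mathbb E\int\Phi^Eu\dd\mu_X=\int\Phi^Euw\dd x=\mathbb E\int\Phi^Euw\dd\mu_Y .
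\]
By the first equality, the distance between the exact encodings of $u$ and $uw$ is at most the second supremum in $\mathcal B_h$. Hence $\|u-uw\|\le2\mathcal B_h$, which proves (a).

If $\Phi^A$ is affine, the two equalities give $\mathbb E\,G_\theta(u\mu_X)=\mathbb E\,G_\theta(uw\mu_Y)$. So $\|u-uw\|$ is at most twice the supremum in (b).
\end{proof}

The exponent $2s/(s+2)$ is smaller than both $s$ and $2$. Theorem~\ref{thm:main} therefore improves on the usual route for every smoothness, however the continuum model is chosen.

\section{Conclusion and discussion}\label{sec:conclusion}

The architecture of Hauck and Zhang, with the quadrature rules it already uses, can nearly match the best mesh-specific method on all meshes with a single set of weights. For Sobolev inputs on quasi-uniform meshes, and on random meshes when $r>2$, it does so with an encoder dimension of the order required in the continuum. The nonlinear approximator makes this possible by correcting for the quadrature weights.

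The results have three limits. First, for meshes with no local regularity we prove only the encoder term $n^{-s/((s+1)d)}$, and we do not know the optimal exponent there. Second, we bound $p$ and $q$ but not the sizes of the networks or the arithmetic precision. General Lipschitz operators require exponentially many bits in any architecture \citep{Lan}. Our Gaussian test functions also have a very large dynamic range, and the noise bound concerns errors in the samples rather than rounding in the encoded vector. Third, these are existence theorems. They do not imply that training at one resolution finds the weights, which can be impossible \citep{ST}. Whether multiresolution training attains the rates proved here remains open.

\end{document}
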